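# Multi-epoch private training and optimal correlated noise: the cost of banded factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private training with correlated noise rests on a factorization of the optimizer's workload matrix. For $k$ epochs of $b$ steps, Kalinin, McKenna, Upadhyay and Lampert determined the optimal error up to constant factors. They conjectured that it is always attained by a factorization of bandwidth $b$. We disprove this for stochastic gradient descent with any momentum and weight decay in their model, for every $b\ge2$ and all large $k$. Without weight decay and for fixed $b$, the optimal error exceeds its full-batch value by $\Theta(\log k)$ under cyclic participation and by $\Theta(\log^2k)$ under minimum separation. For banded factorizations the excess is $\Theta(k^{1/3})$. With weight decay, we find the limiting optimal error and an asymptotically optimal strategy in closed form under cyclic participation, and also under minimum separation when $b$ is large. Banded factorizations then lose at most a factor $\sqrt2$ in the limit, and this constant is sharp under cyclic participation.

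## 1. Introduction

Consider the private training problem: a first-order method runs for $n$ steps, the clipped gradient sums form the rows of a matrix $G$, and the iterates are determined by $AG$ for a known lower triangular *workload* $A$. The matrix mechanism [5, 7] chooses a factorization $A=BC$ and releases

$$B(CG+Z),$$

where $Z$ is Gaussian noise calibrated to the sensitivity of $C$. At a given privacy level, the root mean squared error of the iterates is proportional to

$$\operatorname{sens}(C)\,\|B\|_F/\sqrt n. \tag{1.1}$$

Training usually makes $k$ passes over the data, with $b$ steps in each. One example then enters up to $k$ rows of $G$, and the sensitivity depends on inner products between columns of $C$. The standard remedy is to make $C$ lower triangular with $b$ nonzero diagonals [2]. Columns at distance $b$ or more are then orthogonal, so the participations of an example do not interact. This leads to the question:

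> *What is the best factorization for many epochs, and is it banded?*

Kalinin, McKenna, Upadhyay and Lampert saw no numerical benefit from larger bandwidths. They conjectured that "optimal multi-epoch participation can always be achieved on a banded lower triangular matrix with bandwidth $b$" [10, Section 4]. They also left open the constant factors in the optimal error [10, Section 6].

In this paper we disprove the conjecture and measure what bandedness costs. The analysis takes place in the frequency domain. An example that returns every $b$ steps cannot distinguish frequencies that differ by a multiple of $2\pi/b$, so these frequencies share one privacy budget. The best division of this budget can change abruptly with the frequency. The spectrum of a banded strategy is a trigonometric polynomial of degree less than $b$, and it cannot follow such changes.

### 1.1 Main Contribution and Outline

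We compare three optimal errors: $\mathcal E_{\rm cyc}$ under cyclic participation, $\mathcal E_{\rm sep}$ under $b$-minimum separation, and $\mathcal E_{\rm band}$ for $b$-banded strategies. The conjecture asserts that $\mathcal E_{\rm sep}=\mathcal E_{\rm band}$.

- Theorem 3.1 gives $\lim_k\mathcal E_{\rm cyc}/\sqrt k$ in closed form, for every $b$ and every time-invariant workload with a square-summable filter.
- Theorem 3.5 shows that, over stochastic gradient descent (SGD) workloads with weight decay, the supremum of $\lim_k\mathcal E_{\rm band}/\mathcal E_{\rm cyc}$ is exactly $\sqrt2$.
- Theorem 3.6 shows that $\liminf_k\mathcal E_{\rm band}/\mathcal E_{\rm sep}>1$ for each of these workloads and each $b\ge2$. It also determines $\lim_k\mathcal E_{\rm sep}/\sqrt k$ for large $b$.
- Theorem 4.1 treats SGD without weight decay, including prefix sums. The three errors exceed $2k/3$ by $\Theta(\log k)$, $\Theta(\log^2k)$ and $\Theta(k^{1/3})$, respectively. An optimal strategy needs bandwidth $\Omega(\sqrt k/\log^3k)$.

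Section 2 states the problem. Sections 3 and 4 treat training with and without weight decay. Section 5 shows that bandedness can cost much more for other workloads.

### 1.2 Previous work on correlated noise and repeated participation

For a single participation, the optimal prefix-sum error is $(\log n)/\pi+O(1)$ [6]. For stable filters, the stationary single-participation problem is solved by a Cauchy–Schwarz argument in the frequency domain [1, 12].

Cyclic participation was introduced in [3], where strategies are computed numerically. Minimum separation and banded strategies were introduced in [2]. After earlier bounds in [9], it was shown in [10] that the optimal error is $\Theta(\sqrt k\log n+k)$ without weight decay and $\Theta(\sqrt k)$ with it. Later work treats learning rate schedules [8] and memory-efficient factorizations [11]; see [14] for a survey. Bounds up to constant factors cannot decide the conjecture, because banded strategies attain these orders.

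Our proofs use several known tools. Making the columns of $C$ that belong to one example orthogonal is a familiar device [2, 14]. Splitting a weighted quadratic problem into aliasing classes is the technique by which Xie, Chou, Rauhut and Ward compute the risk of weighted trigonometric interpolation [16]. We also use Selberg's majorants [13, 15] and the Bartlett spectrum of a renewal process [4].

## 2. Formulation

Throughout, $n=kb$ with $b\ge2$, and $[n]=\{0,\dots,n-1\}$.

**Definition 2.1 (Participation and error).** The *cyclic* patterns are the sets $\pi_r=\{r,r+b,\dots,r+(k-1)b\}$, $r\in[b]$. The *separated* patterns are the subsets of $[n]$ whose distinct elements differ by at least $b$. For either family, let

$$\operatorname{sens}(C)=\sup\|CG\|_F,$$

where $G$ ranges over matrices with any number of columns whose rows have norm at most one and vanish outside a single pattern. Then $\mathcal E_{\rm cyc}$ and $\mathcal E_{\rm sep}$ are the infima of (1.1) over all real factorizations $A=BC$. A square matrix $C$ is *$p$-banded* if $C_{ij}=0$ unless $0\le i-j<p$. We define $\mathcal E_{\rm band}$ like $\mathcal E_{\rm sep}$, with $C$ required to be $b$-banded.

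Thus $\mathcal E_{\rm cyc}\le\mathcal E_{\rm sep}\le\mathcal E_{\rm band}$. Complex matrices $G$ may be used in the supremum, by placing their real and imaginary parts side by side. With $X=C^\top C$,

$$\max_\pi\sum_{i\in\pi}X_{ii}\le\operatorname{sens}(C)^2\le\max_\pi\sum_{i,j\in\pi}|X_{ij}|. \tag{2.1}$$

The two sides agree when $C$ is $b$-banded, and our constructions are analyzed through the right side. The refutation of the conjecture therefore holds in every model dimension. It also holds if the right side is used as the sensitivity.

We specify a strategy by a positive definite matrix $X$. We then take $C$ lower triangular with $C^\top C=X$, and $B=AC^{-1}$, so that $\|B\|_F^2=\operatorname{tr}(AX^{-1}A^\top)$. If $X_{ij}=0$ for $|i-j|\ge b$, this Cholesky factor $C$ is $b$-banded.

A workload is *time-invariant* if $A_{ij}=a_{i-j}$ for a real filter $(a_m)_{m\ge0}$ that does not depend on $n$. Its symbol is $a(\omega)=\sum_ma_me^{-\mathrm im\omega}$. As in [9, 10], SGD with weight decay factor $\alpha$ and momentum $\beta$ has the workload $A_{\alpha,\beta}$ defined by

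$$\sum_{m\ge0}a_mz^m=\frac1{(1-\alpha z)(1-\beta z)},\qquad 0\le\beta<\alpha\le1 .$$

The matrix $A_{1,0}$ computes prefix sums.

An integral written without a differential is taken with respect to $d\omega/2\pi$ on $[-\pi,\pi]$. We set

$$e_\omega=(e^{\mathrm i\omega j})_{j\in[n]},\qquad \hat x(m)=\int xe^{-\mathrm im\omega},\qquad T_n(x)=\int x\,e_\omega e_\omega^* .$$

For real even $x$, the matrix $T_n(x)$ is real and symmetric, with entries $\hat x(i-j)$. The average over an aliasing class is

$$Px(\omega)=\frac1b\sum_{\nu\in[b]}x\Big(\omega+\frac{2\pi\nu}b\Big).$$

The identity $Px=1$ means that $\hat x(0)=1$ and $\hat x(jb)=0$ for all $j\neq0$.

## 3. Error Analysis for Training with Weight Decay

We first solve the cyclic problem for all square-summable filters. These include $A_{\alpha,\beta}$ with $\alpha<1$.

**Theorem 3.1 (Optimal error under cyclic participation).** *For a time-invariant workload with $\sum a_m^2<\infty$ and fixed $b$,*

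$$\lim_{k\to\infty}\frac{\mathcal E_{\rm cyc}^2}{k}=\Gamma_{\rm cyc}^2:=\int\Big(\frac1b\sum_{\nu\in[b]}\Big|a\Big(\omega+\frac{2\pi\nu}b\Big)\Big|\Big)^2 .$$

*If $|a|$ is continuous and positive, the limit is attained by $X=T_n(x^*)$, where $x^*=|a|/P|a|$.*

**Remark 3.2.** Within each aliasing class, the optimal spectrum divides the budget in proportion to $|a|$. The shares $x^*/b$ are those of the weighted minimum-norm interpolant in [16], with $|a|$ as the weight. For continuous $|a|$, the constant $\Gamma_{\rm cyc}$ tends to the single-participation value $\int|a|$ as $b\to\infty$.

*Proof of Theorem 3.1.* We use two lemmas. All lemmas are proved in Appendix A.

**Lemma 3.3 (Aliasing inequality).** *Let $C$ have cyclic sensitivity at most one. Let $G$ be a complex matrix whose $n$ rows have norm at most one, and put $Q(\omega)=\|C\operatorname{diag}(e_\omega)G\|_F^2$. Then*

$$\sum_{\nu\in[b]}Q(\omega+2\pi\nu/b)\le b^2\quad\text{for all }\omega .$$

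*In particular, $\|Cv\|\le b\|v\|_\infty$ for all $v\in\mathbb C^n$.*

**Lemma 3.4 (Error of Toeplitz strategies).** *Let $x$ be even and bounded between two positive constants, and let $D$ be positive and diagonal. For $X=D^{1/2}T_n(x)D^{1/2}$,*

$$\operatorname{tr}(AX^{-1}A^\top)\le\int\frac{\|AD^{-1/2}e_\omega\|^2}{x}.$$

*If $D=I$, $x$ is fixed and the filter is square-summable, the right side is $n\int|a|^2/x+o(n)$.*

For the lower bound, let $A=BC$ with cyclic sensitivity at most one, and put $x_n(\omega)=\|Ce_\omega\|^2/b$. Lemma 3.3, applied to the all-ones column, gives $Px_n\le1$. We have $e_\omega^*Ae_\omega=n\,a^{(n)}(\omega)$, where

$$a^{(n)}(\omega)=\sum_{m<n}(1-m/n)a_me^{-\mathrm im\omega}$$

converges to $a$ in $L^2$. By Cauchy–Schwarz, $n|a^{(n)}|\le\|B^\top e_\omega\|\,\|Ce_\omega\|$. With the convention $0/0=0$, it follows that

$$\frac{\|B\|_F^2}{n}=\frac1n\int\|B^\top e_\omega\|^2\ge k\int\frac{|a^{(n)}|^2}{x_n}. \tag{3.1}$$

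Cauchy–Schwarz within an aliasing class gives

$$P(w^2/x)\ge(Pw)^2\qquad\text{whenever }w,x\ge0\text{ and }Px\le1 . \tag{3.2}$$

Since $P$ preserves integrals, the right side of (3.1) is at least $k\int(P|a^{(n)}|)^2=k(\Gamma_{\rm cyc}^2-o(1))$.

For the upper bound, define $x^*=1$ where $P|a|=0$. Then $x^*$ is even, $0\le x^*\le b$, $Px^*=1$, and

$$\int|a|^2/x^*=\int|a|\,P|a|=\Gamma_{\rm cyc}^2 .$$

Take $X=T_n((1-\eta)x^*+\eta)$ with $0<\eta<1$. Its restriction to each cyclic pattern is the identity, so the squared sensitivity is $k$. Lemma 3.4 gives $\limsup\mathcal E_{\rm cyc}^2/k\le\Gamma_{\rm cyc}^2/(1-\eta)$, and we let $\eta\to0$. If $|a|$ is continuous and positive, we can take $\eta=0$ directly. ∎

### 3.1 Price of Bandedness

Let $\mathcal T_b$ be the set of even nonnegative trigonometric polynomials of degree less than $b$ with $\int x=1$. Define

$$\Gamma_{\rm band}^2=\min_{x\in\mathcal T_b}\int|a|^2/x .$$

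The minimum exists by compactness and Fatou's lemma. The next theorem is proved in Appendix B.

**Theorem 3.5 (Sharp price of bandedness).** *In the setting of Theorem 3.1:*

*(a) $\mathcal E_{\rm band}/\sqrt k\to\Gamma_{\rm band}$. The limit is the same if banded strategies are charged only their cyclic sensitivity.*

*(b) If $|a|$ is continuous, positive and nonincreasing on $[0,\pi]$, then $\Gamma_{\rm band}\le\sqrt2\,\Gamma_{\rm cyc}$. This covers every $A_{\alpha,\beta}$ with $\alpha<1$.*

*(c) For $\beta=0$ and $1-\alpha^2=\pi^2/(b\log^2b)$, we have $\Gamma_{\rm band}/\Gamma_{\rm cyc}\to\sqrt2$ as $b\to\infty$.*

### 3.2 Error under Minimum Separation

A separated pattern can exploit entries of $X$ that no cyclic pattern meets. To do so, it must sometimes wait more than $b$ steps, and waiting reduces its number of participations. This loss leaves room for nonzero entries outside the band. We measure their size by

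$$\kappa(x)=4\sum_{m>b}m|\hat x(m)| .$$

**Theorem 3.6 (Banded strategies are suboptimal with weight decay).** *Let $A=A_{\alpha,\beta}$ with $0\le\beta<\alpha<1$, and fix $b\ge2$. Then $t=1/\max\{1,\kappa(x^*)\}$ is positive, and*

$$\limsup_{k\to\infty}\frac{\mathcal E_{\rm sep}^2}{k}\le t\,\Gamma_{\rm cyc}^2+(1-t)\,\Gamma_{\rm band}^2<\Gamma_{\rm band}^2 .$$

*Moreover, there is $b_0(\alpha,\beta)$ such that for $b\ge b_0$ we have $\mathcal E_{\rm sep}/\sqrt k\to\Gamma_{\rm cyc}$, and $T_n(x^*)$ attains this limit.*

*Proof.* We state the sensitivity bound with weights, which are needed in Section 4.

**Lemma 3.7 (Sensitivity under minimum separation).** *Let $x$ be real and even, with $Px=1$ and $\kappa(x)\le1$. Let $d_{-b+1}\ge\dots\ge d_{n-1}>0$, $D=\operatorname{diag}(d_0,\dots,d_{n-1})$, and $X=D^{1/2}T_n(x)D^{1/2}$. Every separated pattern $\pi$ satisfies*

$$\sum_{i,j\in\pi}|X_{ij}|\le\frac1b\sum_{i=-b+1}^{n-1}d_i+2\sum_{\substack{i,j\in[n]:\ j>i+b\\ d_i>4d_j}}d_i|\hat x(j-i)| .$$

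The function $x^*$ is smooth and positive, so $\kappa(x^*)<\infty$. Let $x^\circ\in\mathcal T_b$ attain $\Gamma_{\rm band}$, and set $x=tx^*+(1-t)x^\circ$. Then $x$ is positive, $Px=1$ and $\kappa(x)\le1$. Lemma 3.7 with $d_i=1$ bounds the squared sensitivity of $T_n(x)$ by $k+1$. Lemma 3.4 and the convexity of $1/x$ now give the first inequality.

For the second, suppose that $\Gamma_{\rm band}=\Gamma_{\rm cyc}$. Then (3.2) is an equality almost everywhere for $w=|a|$ and $x=x^\circ$. Hence $x^\circ/|a|$ is constant on aliasing classes. Viewing $x^\circ$ as a Laurent polynomial, we find that

$$x^\circ(z)^2(1-\alpha z)(1-\alpha/z)(1-\beta z)(1-\beta/z)$$

is invariant under $z\mapsto e^{2\pi\mathrm i/b}z$. This nonzero Laurent polynomial vanishes to odd order at $z=\alpha$. Its order at $\alpha e^{2\pi\mathrm i/b}$ is even, because that point is not a positive real number. This is a contradiction, so $\Gamma_{\rm cyc}<\Gamma_{\rm band}$.

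Finally, the smooth function $|a|$ lies in the Banach algebra with norm $\|f\|_{\mathcal A}=\sum_m(1+|m|)^2|\hat f(m)|$. In this algebra, $P|a|$ converges to the positive constant $\int|a|$ as $b\to\infty$. So $\|x^*\|_{\mathcal A}$ stays bounded, and $\kappa(x^*)\le4\|x^*\|_{\mathcal A}/b\to0$. For large $b$ we thus have $t=1$, and Theorem 3.1 supplies the matching lower bound. ∎

## 4. Error Analysis without Weight Decay and Benefits of Large Bandwidth

We now take $\alpha=1$ and rescale the workload to $A=(1-\beta)A_{1,\beta}$, whose filter is $1-\beta^{m+1}$. In this section $k$ is large, and all implied constants depend only on $b$ and $\beta$.

**Theorem 4.1 (Cost of mini-batching).** *Fix $b\ge2$ and $0\le\beta<1$. As $k\to\infty$,*

$$\mathcal E_{\rm cyc}=\frac{2k}3+\Theta(\log k),\qquad \mathcal E_{\rm sep}=\frac{2k}3+\Theta(\log^2k),\qquad \mathcal E_{\rm band}=\frac{2k}3+\Theta(k^{1/3}).$$

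*Moreover, there is $c>0$ such that, for every $p$, each $p$-banded strategy has error at least $2k/3+c(k/p^2)^{1/3}-O(1)$ under either participation model.*

**Remark 4.2.** For prefix sums, $2k/3+O(1)$ is the optimal error of $k$ full-batch steps, so the second terms measure the cost of using mini-batches. The theorem shows that $\mathcal E_{\rm sep}<\mathcal E_{\rm band}$ for all large $k$. It also shows that any strategy within $O(\log^2k)$ of optimal has bandwidth $\Omega(\sqrt k/\log^3k)$.

*Proof of Theorem 4.1.* Let $S=\sum_{r=1}^n\sqrt r=\frac23n^{3/2}+O(\sqrt n)$. For a factorization, define $\Delta$ by

$$\operatorname{sens}(C)^2\|B\|_F^2=S^2/b^2+n^2\Delta .$$

Its squared error is $E_0^2+n\Delta$, where $E_0=S/(b\sqrt n)=2k/3+O(1)$. The error increases with $\Delta$, and it equals $E_0+\Theta(\Delta)$ for $1\le\Delta\le n$. It therefore suffices to prove the stated orders for $\Delta$.

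**Step 1: a family of strategies.** The matrix $A$ is obtained by multiplying $A_{1,0}$ on the left by the Toeplitz matrix with filter $(1-\beta)\beta^m$, which is a contraction. For upper bounds we may therefore assume $\beta=0$.

Put $d_i=\sqrt{n-i}$ and

$$w(\omega)=\|AD^{-1/2}e_\omega\|^2=\sum_{j\in[n]}\Big|\sum_{i\le j}(n-i)^{-1/4}e^{\mathrm i\omega i}\Big|^2 .$$

Then $\int w=S$. By Abel summation, the inner sum has modulus at most $(n-j)^{-1/4}\min\{n,\pi/|\omega|\}$. Hence

$$w(\omega)\lesssim\sqrt n\,\min\{n^2,\omega^{-2}\}.$$

Let $F(\omega)=b^{-1}|\sum_{m\in[b]}e^{\mathrm im\omega}|^2$ be the Fejér kernel. It satisfies $PF=1$ and $0\le F\le F(0)=b$. Its zeros are the points $2\pi\nu/b$ with $\nu\not\equiv0\pmod b$, and they have order two. For an even continuous function $\varphi$ of period $2\pi/b$ with $0<\varphi\le1/2$, take

$$x=(1-\varphi)F+\varphi,\qquad X=D^{1/2}T_n(x)D^{1/2}.$$

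Then $Px=1$ and $(F+\varphi)/2\le x\le b$. For $|\omega|\le\pi/b$ we have $1/x-1/b\lesssim\omega^2+\varphi$. For $|\omega|>\pi/b$ we have $w\lesssim\sqrt n$. Lemma 3.4 thus gives

$$\|B\|_F^2\le\frac Sb+O\big(\sqrt n\,I(\varphi)\big),\qquad I(\varphi)=1+\int\varphi\min\{n^2,\omega^{-2}\}+\int\frac1{F+\varphi}.$$

Consequently, $\Delta\lesssim I(\varphi)$ whenever

$$\operatorname{sens}(C)^2\le S/b+O(\sqrt n). \tag{4.1}$$

For a separated pattern $\pi$, the windows $\{i-b+1,\dots,i\}$, $i\in\pi$, are disjoint. Hence $\sum_{i\in\pi}d_i\le b^{-1}\sum_{i=-b+1}^{n-1}d_i=S/b+O(\sqrt n)$. So (4.1) holds whenever $X$ is diagonal on each admissible pattern.

**Step 2: the three upper bounds.** For the banded bound, take the constant $\varphi=n^{-2/3}$. Then $x$ has degree less than $b$, so the strategy is $b$-banded and (4.1) holds. We get

$$I(\varphi)\lesssim n\varphi+\varphi^{-1/2}\lesssim n^{1/3}.$$

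For the other two bounds, take $\varphi(\omega)=t\,\psi(b\omega)$, where $0<t\le1/12$ and

$$\psi(\theta)=\frac3n+\sum_{m=1}^n\frac{1-\cos m\theta}{m^2}.$$

On $[-\pi,\pi]$ the infinite series equals $\pi|\theta|/2-\theta^2/4$, and its tail after $n$ terms lies in $[0,2/n]$. Thus $\psi\asymp|\theta|+1/n$ and $\psi\le6$. It follows that $I(\varphi)\lesssim(\log n)/t$.

Since $Px=1$, the matrix $X$ is diagonal on cyclic patterns. The choice $t=1/12$ proves the cyclic bound.

For minimum separation, write $x=F+\varphi(1-F)$. For $m>b$, this shows that $|\hat x(m)|\lesssim t/m^2$, with $\hat x(m)=0$ once $m\ge(n+1)b$. Therefore $\kappa(x)\lesssim t\log n$, and we can choose $t\asymp1/\log n$ with $\kappa(x)\le1$.

In the last sum of Lemma 3.7, the condition $d_i>4d_j$ forces $j-i>\frac{15}{16}(n-i)$. With $r=n-i$, that sum is at most a constant times $\sum_{r\le n}r\cdot\sqrt r\cdot r^{-2}\lesssim\sqrt n$. So (4.1) holds, and $\Delta\lesssim\log^2n$.

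**Step 3: a common lower bound.** Let $\beta$ be arbitrary again. Normalize the relevant sensitivity to one, so that the cyclic sensitivity is at most one.

Let $y_i\in\mathbb R^n$ be the unit vector with entries $(n-i)^{-1/2}$ in positions $j\ge i$ and zeros elsewhere. Let $G$ have rows $y_i^\top$, and put $g=Gy_0$, so that $g_i=\sqrt{1-i/n}$. With $\circ$ denoting the entrywise product, define

$$Q(\omega)=\|C\operatorname{diag}(e_\omega)G\|_F^2,\qquad s=1-\frac{Q(0)}{b^2},\qquad q(\theta)=\|C(g\circ e_{\omega_1-\theta})\|^2,$$

where $\omega_1=2\pi/b$. Since $y_0$ is a unit vector, and by Lemma 3.3,

$$q(\theta)\le Q(\omega_1-\theta),\qquad 0\le s\le1,\qquad Q(\omega_1)\le b^2s. \tag{4.2}$$

We claim that, for some $c>0$,

$$\Delta\ge c\Lambda-O(1),\qquad\text{where}\quad\Lambda=ns+\int_0^{1/b}\frac{d\theta}{q(\theta)} . \tag{4.3}$$

Set $\mu=S/b^2$ and $R=B-\mu(CG)^\top$. We have

$$\operatorname{tr}(BCG)=\operatorname{tr}(AG)=\sum_{r=1}^nr^{-1/2}\sum_{m<r}(1-\beta^{m+1})=S-O(\sqrt n).$$

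Expanding $\|R\|_F^2$ therefore yields

$$\|B\|_F^2=(1+s)\frac{S^2}{b^2}+\|R\|_F^2-O(n^2). \tag{4.4}$$

Let $n'=\lfloor n/2\rfloor$, and let $f_\omega$ be $e_\omega$ with its entries of index at least $n'$ set to zero. Consider $\omega=\omega_1-\theta$ with $0\le\theta\le1/b$. The point $z=e^{-\mathrm i\omega}$ then stays away from $1$, and

$$f_\omega^*A(g\circ e_\omega)=\sum_{i<n'}g_i\sum_{m<n'-i}(1-\beta^{m+1})z^m=\frac{1-\beta}{(1-z)(1-\beta z)}\sum_{i<n'}g_i+O(1).$$

Here we summed the geometric series and bounded $\sum_ig_iz^{n'-i}$ by Abel summation. The last expression has modulus $\gtrsim n$. Since $A=BC$, Cauchy–Schwarz gives $\|B^\top f_\omega\|^2\gtrsim n^2/q(\theta)$.

The entries of $Gf_\omega$ vanish for $i\ge n'$ and are $O(n^{-1/2})$ otherwise. So $\mu^2\|CGf_\omega\|^2\lesssim n^2$ by Lemma 3.3. It follows that

$$\|R^\top f_\omega\|^2\ge\tfrac12\|B^\top f_\omega\|^2-\mu^2\|CGf_\omega\|^2\ge\frac{c\,n^2}{q(\theta)}-O(n^2).$$

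We integrate over $\theta$ and use $\|R\|_F^2\ge\int\|R^\top f_\omega\|^2$. Together with (4.4) and $S^2\asymp n^3$, this proves (4.3).

**Step 4: banded strategies.** If $C$ is $p$-banded, then

$$Q(\omega)=\sum_{i,j}X_{ij}\langle y_i,y_j\rangle e^{\mathrm i\omega(j-i)}$$

has degree less than $p$, and $0\le Q\le b^2$. By the Fejér–Riesz theorem, $Q=|h|^2$ for a trigonometric polynomial $h$ of degree less than $p$. Bernstein's inequality gives $|h'|\le pb$. By (4.2), we obtain $q(\theta)\lesssim s+p^2\theta^2$.

Let $\theta_0=(np^4)^{-1/3}$, which is at most $1/b$ for large $k$. If $s\ge p^2\theta_0^2$, then $ns\ge(n/p^2)^{1/3}$. Otherwise,

$$\int_0^{\theta_0}\frac{d\theta}{q(\theta)}\gtrsim\frac1{p^2\theta_0}=(n/p^2)^{1/3}.$$

In both cases $\Lambda\gtrsim(n/p^2)^{1/3}$. This proves the last assertion of the theorem, and the case $p=b$ gives the lower bound on $\mathcal E_{\rm band}$.

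**Step 5: cyclic participation.** We have $\langle y_i,y_j\rangle=g_ig_j\gamma_{\min(i,j)}$ with $\gamma_i=n/(n-i)$. The sequence $\gamma$ starts at $1$ and has increments at least $1/n$. So the matrix $(\gamma_{\min(i,j)})$ dominates $(1+\min(i,j)/n)$ in the positive semidefinite order. Also,

$$\min(i,j)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{(e^{-\mathrm i\theta i}-1)(e^{\mathrm i\theta j}-1)}{|e^{\mathrm i\theta}-1|^2}\,d\theta .$$

With $H(v)=\|C(g\circ e_{\omega_1}\circ v)\|^2$, these facts give

$$Q(\omega_1)\ge H(\mathbf 1)+\frac1{2\pi n}\int_{-\pi}^{\pi}\frac{H(e_{-\theta}-\mathbf 1)}{\theta^2}\,d\theta .$$

Now $q(\theta)=H(e_{-\theta})\le2H(e_{-\theta}-\mathbf 1)+2H(\mathbf 1)$. By (4.2),

$$\int_{1/n}^{1/b}\frac{q(\theta)}{\theta^2}\,d\theta\le4\pi n\,Q(\omega_1)\lesssim ns .$$

Since $q/\theta^2+1/q\ge2/\theta$, we conclude that $\Lambda\gtrsim\log(n/b)=\log k$.

**Step 6: minimum separation.** Let $\xi$ be the indicator of a stationary renewal process on $\mathbb Z$ whose gaps equal $b+1$ with probability $\varepsilon\in(0,1/2)$ and $b$ otherwise. Its density is $\rho=1/(b+\varepsilon)$, and its restriction to $[n]$ is a separated pattern. Define the positive measure $\sigma$ by $\mathbb E\,\xi_i\xi_j=\int e^{\mathrm i\omega(j-i)}d\sigma(\omega)$. Then

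$$1\ge\mathbb E\|C\operatorname{diag}(\xi)G\|_F^2=\int Q\,d\sigma .$$

The mean of $\xi$ gives $\sigma$ an atom of mass at least $\rho^2$ at zero. Let $\chi(z)=z^b(1-\varepsilon+\varepsilon z)$. The renewal equation gives $\sum_{m\ge0}z^m\,\mathbb E\,\xi_0\xi_m=\rho/(1-\chi(z))$ for $|z|<1$. So the Poisson integral of $\sigma$ is

$$\rho\operatorname{Re}\frac{1+\chi}{1-\chi}=\rho\,\frac{1-|\chi|^2}{|1-\chi|^2}.$$

Its boundary value is the density of the absolutely continuous part of $\sigma$. At $z=e^{\mathrm i\omega}$ with $\omega=\omega_1-\theta$ and $\varepsilon\le\theta\le1/b$,

$$1-|\chi|^2=2\varepsilon(1-\varepsilon)(1-\cos\omega)\gtrsim\varepsilon,\qquad|1-\chi|\le b\theta+2\varepsilon\lesssim\theta .$$

Moreover, $1-\rho^2Q(0)=1-(1-s)(1+\varepsilon/b)^{-2}\le s+\varepsilon$. Using (4.2), we find $c_1>0$, independent of $\varepsilon$ and $n$, such that

$$s+\varepsilon\ge c_1\varepsilon\int_\varepsilon^{1/b}\frac{q(\theta)}{\theta^2}\,d\theta .$$

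Therefore

$$\Lambda\ge-n\varepsilon+\int_\varepsilon^{1/b}\Big(\frac{c_1n\varepsilon\,q}{\theta^2}+\frac1q\Big)d\theta\ge-n\varepsilon+2\sqrt{c_1n\varepsilon}\,\log\frac1{b\varepsilon}.$$

The choice $\varepsilon=c_1(\log^2n)/n$ gives $\Lambda\ge(c_1-o(1))\log^2n$. With (4.3), this completes the proof. ∎

## 5. Discussion on Necessity of Structure

For SGD workloads, bandedness costs a bounded factor. Two examples show that this depends on the workload.

First, the monotonicity assumption in Theorem 3.5(b) cannot be dropped. Let $\tilde a(\omega)=(1-\alpha e^{-\mathrm i\omega})^{-1}$ and $a(\omega)=\tilde a((b+1)\omega)$. Averaging over shifts by multiples of $2\pi/(b+1)$ preserves $|a|$ and turns every $x\in\mathcal T_b$ into $1$. By convexity, $\Gamma_{\rm band}^2=\int|a|^2=1/(1-\alpha^2)$.

Since $b+1\equiv1\pmod b$, the symbols $a$ and $\tilde a$ have the same $\Gamma_{\rm cyc}$. As $\alpha\to1$ with $b$ fixed,

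$$\Gamma_{\rm cyc}^2=\int|\tilde a|\,P|\tilde a|=\frac1{b(1-\alpha^2)}+O\Big(\log\frac1{1-\alpha}\Big).$$

So $\Gamma_{\rm band}/\Gamma_{\rm cyc}\to\sqrt b$. No filter gives a larger ratio, because $\Gamma_{\rm band}^2\le\int|a|^2\le b\,\Gamma_{\rm cyc}^2$.

Second, for general lower triangular workloads the loss is unbounded under minimum separation as well. Fix an even $k$. For large $b$, there are orthogonal $b\times b$ matrices $U_1,\dots,U_{k/2}$ such that all entries of $U_j^\top U_l$, $j\ne l$, have modulus at most $1/k$. Independent Haar matrices have this property with probability tending to one. Let the last $b$ rows of $A$ be

$$Y=[\,U_1\ \ 0\ \ U_2\ \ 0\ \cdots\ U_{k/2}\ \ 0\,],$$

and let its other rows vanish. A separated pattern meets each block at most once. So the strategy $C=Y$ has squared sensitivity at most $k$, with $\|B\|_F^2=b$. Hence $\mathcal E_{\rm sep}\le1$.

Distinct columns of $A$ at distance less than $b$ are orthogonal. For a $b$-banded $C$ of sensitivity one, (2.1) therefore gives $\|AC^\top\|_F^2\le\operatorname{tr}X\le b$. Thus

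$$n/2=\|A\|_F^2=\langle B,AC^\top\rangle\le\sqrt b\,\|B\|_F,$$

and $\mathcal E_{\rm band}\ge\sqrt k/2$.

## 6. Conclusion and Outlook

The bandedness conjecture of [10] fails for every SGD workload $A_{\alpha,\beta}$ and every $b\ge2$ once the number of epochs is large. With weight decay, the limiting cyclic problem has an explicit solution, and the worst-case price of bandedness relative to it is $\sqrt2$. Without weight decay, the cost of mini-batching is polylogarithmic in $k$ for optimal strategies and polynomial in $k$ for banded ones.

Under minimum separation, the gain for SGD can be small relative to the total error. The factor in Theorem 3.6 may be close to one, and the gain in Theorem 4.1 is of lower order than $2k/3$. This is consistent with the numerical observations in [10]. We have not determined the limiting error under minimum separation when $\kappa(x^*)>1$, or the dependence on $b$ of the constants in Theorem 4.1. It would also be useful to know how much memory is needed to generate noise with polylogarithmic excess error.

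## Appendix A. Proof of Lemmas

*Proof of Lemma 3.3.* Let $G_r$ be $\operatorname{diag}(e_\omega)G$ with the rows outside $\pi_r$ set to zero. Then $\|CG_r\|_F\le1$, and

$$\operatorname{diag}(e_{\omega+2\pi\nu/b})G=\sum_{r\in[b]}e^{2\pi\mathrm i\nu r/b}G_r .$$

Parseval's identity on $\mathbb Z/b\mathbb Z$ gives $\sum_\nu Q(\omega+2\pi\nu/b)=b\sum_r\|CG_r\|_F^2\le b^2$. For the last claim, take $G=v/\|v\|_\infty$ and $\omega=0$. ∎

*Proof of Lemma 3.4.* The block matrix

$$\begin{pmatrix}T_n(x)&I\\I&T_n(1/x)\end{pmatrix}=\int\begin{pmatrix}x&1\\1&1/x\end{pmatrix}\otimes e_\omega e_\omega^*$$

is positive semidefinite. Taking a Schur complement gives $T_n(x)^{-1}\preceq T_n(1/x)$, which proves the inequality. For a time-invariant workload,

$$\frac1n\|Ae_\omega\|^2=\frac1n\sum_{j\in[n]}\Big|\sum_{m\le j}a_me^{-\mathrm im\omega}\Big|^2 .$$

The partial sums converge to $a$ in $L^2$, so this average converges to $|a|^2$ in $L^1$. Since $1/x$ is bounded, the second claim follows. ∎

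*Proof of Lemma 3.7.* Call $\ell\in\pi$ a *break* if the next element of $\pi$ exists and exceeds $\ell+b$. The windows $\{i-b+1,\dots,i\}$, $i\in\pi$, are disjoint, and they miss $\ell+1$ for every break $\ell$. Since $d$ is nonincreasing and $X_{ii}=d_i$,

$$\sum_{i\in\pi}X_{ii}\le\frac1b\sum_{i=-b+1}^{n-1}d_i-\frac1b\sum_{\ell\text{ break}}d_{\ell+1}. \tag{A.1}$$

Consider $i<j$ in $\pi$. If no break lies in $[i,j)$, then $j-i$ is a multiple of $b$, and $X_{ij}=0$. Otherwise $m=j-i>b$, and we assign the pair to one break $\ell\in[i,j)$.

If $d_i>4d_j$, then $|X_{ij}|\le d_i|\hat x(m)|$, and the pair is covered by the last sum in the lemma. If $d_i\le4d_j$, then

$$|X_{ij}|\le2d_j|\hat x(m)|\le2d_{\ell+1}|\hat x(m)| .$$

For given $\ell$ and $m$, the index $i$ lies in $(\ell+b-m,\ell]$, because $j>\ell+b$. This interval contains at most $\lceil(m-b)/b\rceil\le m/b$ elements of $\pi$. Counting both orders of each pair, the pairs with $d_i\le4d_j$ contribute at most

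$$\sum_{\ell\text{ break}}4d_{\ell+1}\sum_{m>b}\frac mb|\hat x(m)|=\frac{\kappa(x)}b\sum_{\ell\text{ break}}d_{\ell+1}.$$

Since $\kappa(x)\le1$, the negative term in (A.1) absorbs this. ∎

## Appendix B. Proof of Theorem 3.5

(a) For $x\in\mathcal T_b$ and $0<\eta<1$, the strategy $T_n((1-\eta)x+\eta)$ is $b$-banded. Its squared sensitivity is $k$ in both participation models. Lemma 3.4 and $\eta\to0$ give the upper bound.

Conversely, take any sequence of $b$-banded factorizations with cyclic sensitivity at most one. The functions $x_n$ in (3.1) are even nonnegative trigonometric polynomials of degree less than $b$, with $\int x_n\le1$. Every subsequence has a further subsequence along which $x_n\to x$ uniformly and $a^{(n)}\to a$ almost everywhere. Along it, Fatou's lemma gives

$$\liminf\int\frac{|a^{(n)}|^2}{x_n}\ge\int\frac{|a|^2}{x}\ge\Gamma_{\rm band}^2,$$

because $x+1-\int x$ belongs to $\mathcal T_b$ and dominates $x$. The claim follows from (3.1).

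(b) Choose $\lambda>0$ such that $x_\lambda=\min\{|a|/\lambda,b\}$ has integral one. At each frequency, $x_\lambda$ minimizes $|a|^2/x+\lambda^2x$ over $0<x\le b$. Since $x^*\le b$ and $\int x^*=1$,

$$\int|a|^2/x_\lambda\le\int|a|^2/x^*=\Gamma_{\rm cyc}^2 .$$

We use Selberg's theorem [13, Chapter 1], [15]: for every arc $J$ of the circle, there is a real trigonometric polynomial $M_J$ of degree at most $b-1$ with $M_J\ge\mathbf 1_J$ and $\int M_J=\int\mathbf 1_J+1/b$.

Fix $N\ge1$. By monotonicity, each set $J_l=\{x_\lambda>lb/N\}$, $l\in[N]$, is an arc, possibly empty or the whole circle. Moreover,

$$x_\lambda\le\frac bN\sum_{l\in[N]}\mathbf 1_{J_l}\le x_\lambda+\frac bN .$$

Let $y$ be the even part of $(b/N)\sum_lM_{J_l}$. Then $y\ge x_\lambda$ and $\int y\le2+b/N$. Since $y/\int y\in\mathcal T_b$, we obtain $\Gamma_{\rm band}^2\le(2+b/N)\Gamma_{\rm cyc}^2$. Now let $N\to\infty$.

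For SGD, $|a|^{-2}=(1-2\alpha\cos\omega+\alpha^2)(1-2\beta\cos\omega+\beta^2)$ is positive and increasing on $[0,\pi]$, so the hypothesis holds.

(c) Let $L=(\log b)/\pi$, so that $\int|a|^2=bL^2$. We have $|a|^{-2}=(1-\alpha)^2+4\alpha\sin^2(\omega/2)$ and $1-\alpha\asymp1/(bL^2)$. As $b\to\infty$, therefore,

$$|a(\omega)|=\frac{1+o(1)}{2|\sin(\omega/2)|}\ \text{ uniformly for }\frac\pi b\le|\omega|\le\pi,\qquad\int_{|\omega|\le\pi/b}|a|=O(\log L). \tag{B.1}$$

Summing the first estimate over an aliasing class gives $P|a|\le|a|/b+(1+o(1))L$ for $|\omega|\le\pi/b$. Hence

$$\Gamma_{\rm cyc}^2=b\int_{|\omega|\le\pi/b}(P|a|)^2\le L^2+O(L\log L)+(1+o(1))L^2=(2+o(1))L^2 .$$

For the banded error, put $\delta=L/b$. By (B.1), the quantities

$$U=\Big(\frac1b\int_{|\omega|\le\delta}|a|^2\Big)^{1/2}\qquad\text{and}\qquad V=\int_{|\omega|\ge2\delta}|a|$$

are both $(1+o(1))L$. Let $x\in\mathcal T_b$, and write $x=|h|^2$ with $h(\omega)=\sum_{m\in[b]}h_me^{\mathrm im\omega}$. Then $h(\theta)=\int h(\omega)K(\theta-\omega)$, where $K(\omega)=\sum_{m\in[b]}e^{\mathrm im\omega}$. This kernel satisfies $\int|K|^2=b$ and $\int_{|\omega|\ge\delta}|K|^2\le2/\delta$.

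Set $\tau=\int_{|\omega|<2\delta}x$ and $\eta=\sqrt{2/L}$. We split the integral for $h(\theta)$ at $|\omega|=2\delta$ and apply Cauchy–Schwarz to each part. This gives $x(\theta)\le b(\sqrt\tau+\eta)^2$ for $|\theta|\le\delta$. Two further applications of Cauchy–Schwarz yield

$$\int\frac{|a|^2}{x}\ge\frac{U^2}{(\sqrt\tau+\eta)^2}+\frac{V^2}{1-\tau}\ge\frac{(U+V)^2}{(1+\eta)^2}=(4-o(1))L^2 .$$

So $\liminf_b\Gamma_{\rm band}/\Gamma_{\rm cyc}\ge\sqrt2$, and part (b) gives the reverse inequality. ∎

## References

[1] C. A. Choquette-Choo, K. Dvijotham, K. Pillutla, A. Ganesh, T. Steinke, and A. Thakurta, *Correlated noise provably beats independent noise for differentially private learning*, ICLR, 2024.

[2] C. A. Choquette-Choo, A. Ganesh, R. McKenna, H. B. McMahan, K. Rush, A. Thakurta, and Z. Xu, *(Amplified) banded matrix factorization: A unified approach to private training*, NeurIPS, 2023.

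[3] C. A. Choquette-Choo, H. B. McMahan, K. Rush, and A. Thakurta, *Multi-epoch matrix factorization mechanisms for private machine learning*, ICML, 2023.

[4] D. J. Daley and D. Vere-Jones, *An Introduction to the Theory of Point Processes*, Vol. I, 2nd ed., Springer, 2003.

[5] S. Denisov, H. B. McMahan, K. Rush, A. Smith, and A. Thakurta, *Improved differential privacy for SGD via optimal private linear operators on adaptive streams*, NeurIPS, 2022.

[6] M. Henzinger, J. Upadhyay, and S. Upadhyay, *Almost tight error bounds on differentially private continual counting*, SODA, 2023.

[7] P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, and Z. Xu, *Practical and private (deep) learning without sampling or shuffling*, ICML, 2021.

[8] N. P. Kalinin and J. D. Andersson, *Learning rate scheduling with matrix factorization for private training*, arXiv:2511.17994, 2025.

[9] N. P. Kalinin and C. H. Lampert, *Banded square root matrix factorization for differentially private model training*, NeurIPS, 2024.

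[10] N. P. Kalinin, R. McKenna, J. Upadhyay, and C. H. Lampert, *Back to square roots: An optimal bound on the matrix factorization error for multi-epoch differentially private SGD*, arXiv:2505.12128, 2025.

[11] N. P. Kalinin, A. Rehn, J. D. Andersson, A. Honkela, and C. H. Lampert, *Beyond square roots: A memory-efficient explicit factorization for multi-epoch private learning*, arXiv:2605.18379, 2026.

[12] J. Le Ny and G. J. Pappas, *Differentially private filtering*, IEEE Trans. Automat. Control, 59 (2014).

[13] H. L. Montgomery, *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*, AMS, 1994.

[14] K. Pillutla et al., *Correlated noise mechanisms for differentially private learning*, arXiv:2506.08201, 2025.

[15] J. D. Vaaler, *Some extremal functions in Fourier analysis*, Bull. Amer. Math. Soc., 12 (1985).

[16] Y. Xie, H.-H. Chou, H. Rauhut, and R. Ward, *Overparameterization and generalization error: weighted trigonometric interpolation*, arXiv:2006.08495, 2020.
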